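# Bayesian 1-bit compressed sensing with binary matrices: the exact error up to saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressed sensing with a Gaussian matrix, the Bayesian optimal squared error for a Gauss–Bernoulli signal with $K$ nonzero entries behaves as $1.926\,(K/M)^2$ when the number $M$ of measurements is large. A matrix with entries $\pm1$ cannot obey this law forever, because it can ask only $2^{K-1}$ different questions about the signal. We show that repetition of questions is the only loss. At fixed density, and for any $M$ growing faster than the dimension, the typical optimal squared error is asymptotically $1.926\,(K/D)^2$, where $D=2^{K-1}(1-e^{-M/2^{K-1}})$. In particular, the truth table of a threshold function with $N$ Gaussian weights determines their direction with error $2.775\,N2^{-N}$, and no better. We also find the entropy of this truth table up to $o(N)$. The proof combines message passing with an area argument and does not use replicas.

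## 1. Introduction

Compressed sensing recovers a sparse vector from linear measurements. In its 1-bit version [2], only the signs $y=\operatorname{sign}(\Phi x)$ of $M$ measurements of $x\in\mathbb R^N$ are kept. The length of $x$ is lost and its direction can be found only approximately, so the basic question is how the error decays with $M$.

Xu, Kabashima and Zdeborová [1] computed the mean squared error (MSE) of Bayesian optimal reconstruction by the replica method. For a Gauss–Bernoulli signal of density $\rho$, taking first $N\to\infty$ and then $M/N\to\infty$, they found
$$\mathrm{MSE}\simeq c_*(\rho N/M)^2,\qquad c_*\approx1.926. \tag{1}$$
For $\rho=1$ this is the perceptron learning curve of [3]. Barbier et al. [4] proved the replica formula at fixed $M/N$, for a class of matrices that includes random signs. For Gaussian matrices, the same rate is attainable uniformly over sparse signals up to logarithms [5, 6].

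Matrices with entries $\pm1$ are the simplest to implement, and for them the order of limits in (1) matters. They have finitely many possible rows, so the error has a floor. We ask how long (1) survives and what the floor is. Ai et al. [7] showed that very sparse signals may be unrecoverable from such measurements. Their bound on the squared error contains an additive term $(\|x\|_\infty/|x|)^{1/2}$, which is at best polynomially small in the sparsity; see also [8]. Random thresholds remove the floor [9], but they change the measurement. We know of no earlier determination of the floor for random signals, even up to a constant factor.

We prove that (1) holds for every $M\gg N$, including $M=\infty$, once $M$ is replaced by the number of distinct measurements. The error is governed by the order-$N$ rows that are closest to orthogonal to $x$, which we call *near ties*. At saturation these are the best solutions of a number partitioning problem. Any fixed number of them are asymptotically independent [10, 11]. The whole collection is far from independent, since $N$ linearly independent rows and their inner products with $x$ determine $x$, and hence all the other near ties.

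We avoid this dependence by analyzing a message passing algorithm whose performance involves only boundedly many rows at a time. An exact entropy identity then shows that the algorithm is optimal. The algorithm uses a noisy copy of the signal, which we remove in a final step.

Several of the tools are borrowed. These are diagram proofs of universality [12, 13], Gaussian conditioning [14, 15], orthogonalized iterations [16], and the area argument [17, 18]. We also use a robust form of a theorem of Odlyzko [19] and a Fourier estimate of Littlewood–Offord type [20].

Section 2 states the result. Section 3 evaluates the optimal performance when the noisy copy is available, using an algorithm constructed in section 4. Section 5 removes the copy and completes the proof. Section 6 is a summary, and the longer derivations are in the appendices.

## 2. Problem setup and main result

Fix $\rho\in(0,1]$. The entries of $x\in\mathbb R^N$ are independent, equal to $0$ with probability $1-\rho$ and standard Gaussian otherwise. We condition on $x\neq0$. Write $S$ for the support, $K=|S|$ and $\bar x=x/|x|$.

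The $M\times N$ matrix $\Phi$ has independent uniform entries $\pm1$, and $y=\operatorname{sign}(\Phi x)$. The value $M=\infty$ means that every sign vector is a row. An estimator is a unit vector computed from $(\Phi,y)$. The posterior mean of $|\hat x-\bar x|^2$ is minimized by [1, Theorem 1]
$$\hat x^{\rm B}=\frac{\mathbb E[\bar x\mid\Phi,y]}{|\mathbb E[\bar x\mid\Phi,y]|}.$$

The *pattern* of a row is its restriction to $S$, up to an overall sign. The number of distinct patterns in $\Phi$ is asymptotically
$$D=D(M,K)=2^{K-1}\bigl(1-e^{-M/2^{K-1}}\bigr).$$

Let $F$ be the standard normal distribution function and $h$ the binary entropy in nats. Set
$$\kappa=\int\frac{F'(w)^2}{F(w)(1-F(w))}\,dw=\int h(F(w))\,dw\approx1.806,\qquad c_*=\frac{2\pi}{\kappa^2}. \tag{2}$$
The two integrals agree because $f=h\circ F$ satisfies $f''+wf'=-F'^2/(F(1-F))$. This $c_*$ is the constant of [1, Appendix C].

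**Theorem 1.** *Let $N\to\infty$ and $M\in\mathbb N\cup\{\infty\}$ with $M/N\to\infty$.*

*(a) $(D/K)^2\,|\hat x^{\rm B}-\bar x|^2\to c_*$ in probability.*

*(b) For every estimator $\hat x$, even one that is told $S$, and every $\zeta>0$,*
$$\mathbb P\bigl((D/K)^2|\hat x-\bar x|^2<c_*-\zeta\bigr)\to0.$$

*(c) With probability tending to one, every unit vector $z$ with $\operatorname{sign}(\Phi z)=y$ satisfies $|z-\bar x|\le C_\rho K/D$.*

*(d) If $\rho=1$, then $H(y\mid\Phi)=(N-1)\log\bigl(\sqrt{e/c_*}\,D/N\bigr)+o(N)$.*

Thus the law (1) holds whenever $N\ll M\ll2^K$, and the error floor is $2\sqrt{c_*}\,K2^{-K}$.

For $\rho=1$ and $M=\infty$, the vector $y$ is the truth table of a threshold function with Gaussian weights. Its entropy in bits is
$$N^2-N\log_2N-(1.751\ldots)N+o(N).$$
Counts of threshold functions [21, 22] bound this entropy from above. They do not determine it, because different functions have different probabilities.

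**Conventions.** Constants $c,C>0$ depend at most on $\rho$, and inequalities are meant for large $N$. Standard concentration, net and VC estimates can be found in [23].

It is convenient to let rows arrive as a Poisson process of rate one. The numbers of rows at times $(1\pm\zeta)M$ lie on either side of $M$, except with probability $2e^{-c\zeta^2M}$. By concavity, $D((1\pm\zeta)M,K)$ is within a factor $1\pm\zeta$ of $D$.

Given $S$, divide the rows by $\sqrt K$ and let $Q=\{\pm K^{-1/2}\}^K$. A *$p$-sample* $O$ selects each antipodal pair in $Q$ independently with probability $p$, and contains a uniformly chosen member of each selected pair. Its expected size is $D_p=p2^{K-1}$. When needed, its members are extended outside $S$ by independent entries $\pm K^{-1/2}$. The first occurrences of the patterns seen by time $t$ form a $p$-sample with $D_p=D(t,K)$.

## 3. Performance assessment by an area argument

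In this section and the next, $S$ is known. We work in $\mathbb R^K$ with a $p$-sample $O$ and labels $y_a=\operatorname{sign}(a\cdot x)$. Split the signal into independent parts,
$$x=\omega+\eta\xi,\qquad\omega\sim\mathcal N(0,(1-\eta^2)I),\quad\xi\sim\mathcal N(0,I),$$
and reveal $\omega$, which we call the *hint*. Then $y_a=\operatorname{sign}(b_a+u_a)$, where $b_a=a\cdot\omega/\eta$ is known and $u_a=a\cdot\xi$. We consider sequences with
$$K\to\infty,\qquad\eta\to0,\qquad\frac{D_p\,\eta}{\sqrt{2\pi}\,K}\to\lambda\in(0,\infty). \tag{3}$$
So there are about $\lambda K$ rows per unit length of $b$ near zero. Let $V=V(\lambda)\in(0,1)$ solve
$$1-V=\lambda\kappa\sqrt V. \tag{4}$$

Write $[w]_B$ for $w$ clipped to $[-B,B]$. Let $\operatorname{loss}(y,q)$ be $-\log q$ if $y=1$ and $-\log(1-q)$ otherwise. The following proposition is proved in section 4.

**Proposition 1.** *Assume (3). For every $\zeta>0$ and all sufficiently large $B$, there are a number $V'>0$ with $|V'-V|\le\zeta$ and an estimate $\hat\xi$ such that $|\hat\xi-\xi|^2/K\to V'$ in $L^2$. The estimate is computed from the hint and the labelled sample by a rule depending only on $\lambda,\zeta,B$.*

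*Moreover, let $\hat\xi_{\setminus a}$ be computed without row $a$, and put*
$$q_a=\begin{cases}F\bigl([(b_a+a\cdot\hat\xi_{\setminus a})/\sqrt{V'}]_B\bigr),&|b_a|\le B,\\ F(b_a),&|b_a|>B.\end{cases} \tag{5}$$
*Then $\limsup K^{-1}\mathbb E\sum_{a\in O}\operatorname{loss}(y_a,q_a)\le1-V+\zeta$.*

We now show that both guarantees are optimal. Define
$$\mathcal H(p,\eta)=H(y\mid O,\omega),\qquad V_K(\eta)=K^{-1}\mathbb E\bigl|\xi-\mathbb E[\xi\mid O,y,\omega]\bigr|^2.$$

**Proposition 2.** *Under (3), $V_K(\eta)\to V$ and $\mathcal H/K\to(1-V-\log V)/2$. If $\limsup p<1$, then also $p\,\partial_p\mathcal H/K\to1-V$.*

*Proof.* Differentiating in the selection probability of each pair gives
$$p\,\partial_p\mathcal H=\mathbb E\sum_{a\in O}h\bigl(\mathbb P(y_a=1\mid\omega,\text{ the other labelled rows})\bigr). \tag{6}$$
Conditioning reduces entropy, so $\mathcal H$ is concave in $p$. For the same reason, both $\mathcal H$ and (6) are at most $D_p\,\mathbb E\,h(F(b_a))\le CD_p\eta$.

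The hint is equivalent to observing $\sqrt s\,x$ in standard Gaussian noise, with $s=\eta^{-2}-1$. For such a channel, the $s$-derivative of the mutual information is half the minimum mean squared error [24]. Apply this to the last two terms of
$$\mathcal H=H(y\mid O)-I(x;\omega)+I(x;\omega\mid O,y).$$
The result is
$$\eta\,\partial_\eta\mathcal H=K(1-V_K(\eta)). \tag{7}$$

The sum in (6) is at most the expected loss of any predictor. Integrating (6), and using Proposition 1 and Fatou's lemma, gives
$$\limsup\frac{\mathcal H}K\le\int_0^1(1-V(\beta\lambda))\frac{d\beta}\beta .$$
Integrating (7) gives
$$\frac{\mathcal H}K=\int_0^1(1-V_K(\beta\eta))\frac{d\beta}{\beta}.$$
This integrand is nonnegative, and Proposition 1 shows that its lower limit is at least $1-V(\beta\lambda)$. The two bounds therefore coincide, and the integrand converges in $L^1(d\beta/\beta)$. By (4), the limiting integral equals $(1-V-\log V)/2$.

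The same argument applies with $2\eta$ in place of $\eta$. Since $\eta^2V_K(\eta)$ is monotone in $\eta$, it follows that $V_K(\eta)\to V$. The last assertion follows from concavity in $p$. ∎

We record a consequence for $\limsup p<1$. Let $a$ be a fresh uniform row, and let $\pi_a$ be the posterior probability of $y_a=1$ given the hint and the sample. Define $q_a$ by (5) if the pattern of $a$ is new, and as the known value $0$ or $1$ otherwise.

The excess of the loss in Proposition 1 over (6) is a sum of Kullback–Leibler divergences, and it is at most $(\zeta+o(1))K$. Passing from this leave-one-out sum to a fresh row multiplies it by $(1-p)/D_p$. Pinsker's inequality gives
$$D_p\,\mathbb E(\pi_a-q_a)^2\le\zeta K. \tag{8}$$

*Proof of Theorem 1(b).* Condition on $S$ with $K\ge\rho N/2$. Give the estimator all rows up to time $(1+\zeta')M$ and a hint satisfying (3). Let $m$ be the posterior mean of $\xi$. Propositions 1 and 2 give $\mathbb E|\hat\xi-m|^2/K\to V'-V$, which can be made arbitrarily small. Hence $|\xi-m|^2/K\to V$ in probability.

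The posterior of $\xi$ is a standard Gaussian restricted to a convex set, so its covariance is at most $I$ [25]. Let $E$ be the span of $\omega+\eta m$ and the restriction of $\hat x$ to $S$. The projection of $\xi-m$ onto $E$ has mean square at most $2$. Therefore
$$|\hat x-\bar x|^2\ge\frac{\operatorname{dist}(x,E)^2}{|x|^2}=(1+o_P(1))\,\eta^2V=(1+o_P(1))\,c_*(1-V)^2\frac{K^2}{D_p^2}.$$
Now let $\lambda\to\infty$, so that $V\to0$, and let $\zeta'\to0$. ∎

## 4. Signal reconstruction by message passing

Fix $B$ and put $\delta=2B\lambda$. We compare two models.

- In the *binary model*, $a_1,\dots,a_J$ are the rows of $O$ with $|b_a|\le B$.
- In the *Gaussian model*, $J=\lfloor\delta K\rfloor$, the $a_j$ are $\mathcal N(0,I/K)$, and the $b_j$ are uniform on $[-B,B]$, all independently.

In both models $\xi$ is independent of these data, $u_j=a_j\cdot\xi$ and $y_j=\operatorname{sign}(b_j+u_j)$. Let $A$ be the matrix with rows $a_j$, and let $W=AA^{\mathsf T}-I$. The algorithm is
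$$r^0=0,\qquad g^\ell_j=f_\ell(b_j,y_j,r_j^{\ell-1}),\qquad r^\ell=Wg^\ell, \tag{9}$$
where each $f_\ell$ is a polynomial in its last argument with bounded measurable coefficients.

For a multigraph $\Gamma$ on $\{1,\dots,k\}$ with $n$ components, loops allowed, define
$$T_\Gamma=K^{-n}\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{v=1}^k\varphi_v(b_{j_v},u_{j_v})\prod_{vv'\in\Gamma}W_{j_vj_{v'}}.$$
Here the $\varphi_v$ are fixed measurable functions of polynomial growth. A *statistic* is a finite linear combination of such sums with $\Gamma$ connected.

**Lemma 1.** *Under (3), every moment of a statistic has a finite limit, and the limit is the same in the two models.*

The proof is in Appendix A.

To describe (9) in the Gaussian model, let $b$ be uniform on $[-B,B]$, let $U\sim\mathcal N(0,1)$ be independent of $b$, and put $Y=\operatorname{sign}(b+U)$. Starting from $R_0=Z_0=0$, define
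$$G_\ell=f_\ell(b,Y,R_{\ell-1}),\qquad\mu_\ell=\delta\,\mathbb E[UG_\ell],\qquad R_\ell=\mu_\ell U+Z_\ell.$$
The $Z_\ell$ are centered, jointly Gaussian and independent of $(b,U)$, with $\mathbb E Z_\ell Z_{\ell'}=\delta\,\mathbb E G_\ell G_{\ell'}$.

**Lemma 2.** *Suppose that the $G_\ell$ are linearly independent and that $\mathbb E[Z_{\ell-1}G_\ell]=0$ for each $\ell$. Then $\mathbb E[Z_\ell G_{\ell'}]=0$ for all $\ell,\ell'$. In the Gaussian model, the empirical average of any polynomial in $(u_j,r_j^1,\dots,r_j^\ell)$, with bounded coefficients depending on $(b_j,y_j)$, converges in probability to the corresponding expectation.*

The proof is in Appendix B.

*Proof of Proposition 1.* We first choose the functions $f_\ell$. Suppose the current variable is $R=\mu U+Z$ with $\mathbb EZ^2=\tau^2$. Put
$$s=\frac{\mu^2}{\tau^2},\qquad V_s=\frac1{1+s},\qquad\theta=\frac{\mu}{\mu^2+\tau^2},\qquad\hat U=\mathbb E[U\mid R]=\theta R.$$
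At the first step, take $s=0$ and $\hat U=0$. With $w=(b+\hat U)/\sqrt{V_s}$, define
$$G^\circ=\frac{\mathbb E[U-\hat U\mid b,Y,R]}{V_s}=\frac{YF'(w)}{\sqrt{V_s}\,F(Yw)},\qquad\iota=\mathbb E(G^\circ)^2,\qquad G=G^\circ+\iota\hat U.$$
We have $\mathbb E[RG^\circ]=0$ and $\mathbb E[UG^\circ]=V_s\iota$. Hence
$$\mathbb E[UG]=\iota,\qquad\mathbb E[ZG]=0,\qquad\mathbb EG^2=\iota+\iota^2(1-V_s).$$
The next value of $s$ is thus $\delta\iota/(1+\iota(1-V_s))$.

By (2), $\delta\iota\to\lambda\kappa/\sqrt{V_s}$ and $\iota\to0$ as $B\to\infty$, uniformly for bounded $s$. The limiting recursion $s\mapsto\lambda\kappa\sqrt{1+s}$, started at $0$, converges to $1/V-1$. So a fixed number of steps brings $V_s$ within $\zeta/2$ of $V$ for every large $B$.

Polynomials are dense in Gaussian $L^2$. At each step we may therefore replace $G$ by a close approximation of the form allowed in (9), and subtract a small multiple of $R$ to restore $\mathbb E[ZG]=0$. After the first step, a close approximation is not constant in $R$. Inductively, $Z_{\ell-1}$ has positive variance given its predecessors, so $G_\ell$ is linearly independent of its predecessors. Lemma 2 applies, and the final value $V'=V_s$ is as close to $V$ as we wish.

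Set $\hat\xi=\theta A^{\mathsf T}g$, using the last iterate. Then
$$K^{-1}\bigl(|\hat\xi-\xi|^2-|\xi|^2\bigr)=K^{-1}\bigl(\theta^2g^{\mathsf T}(I+W)g-2\theta\,u\cdot g\bigr).$$
Expanding (9) and sorting the terms by which indices coincide shows that this is a statistic. In the Gaussian model, Lemma 2 shows that $\xi\cdot\hat\xi/K$ and $|\hat\xi|^2/K$ both tend to $1-V'$. So the statistic tends to $V'-1$ in probability. By Lemma 1 its moments are bounded and have the same limits in both models. It therefore converges in $L^2$ in both.

For the loss, put $\hat u_j=a_j\cdot\hat\xi_{\setminus j}$ and consider the measure $K^{-1}\mathbb E\sum_j\delta_{(b_j,u_j,\hat u_j)}$. Its moments are expectations of statistics. In the Gaussian model $a_j$ is independent of $(\xi,\hat\xi_{\setminus j})$, so the measure converges weakly to $\delta$ times the law of $(b,U,\hat U)$. That law is determined by its moments. Lemma 1 gives the same weak limit in the binary model.

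The loss on these rows is bounded and continuous off the set $b+u=0$. In the limit, $Y=1$ has conditional probability $F((b+\hat U)/\sqrt{V'})$. Adding the rows with $|b_a|>B$, the limiting loss divided by $K$ is at most
$$\lambda\kappa\sqrt{V'}+2B\lambda\,h(F(B))+\lambda\int_{|b|>B}h(F(b))\,db.$$
The middle term accounts for clipping. By (4), the total is at most $1-V+\zeta$ when $V'$ is close enough to $V$ and $B$ is large. ∎

## 5. Reconstruction without the hint

We need to know that the near ties surround the signal in every direction. This is proved in Appendix C.

**Proposition 3.** *Fix $S$ with $K\ge\rho N/2$, and let $O\subset\mathbb R^N$ be a $p$-sample with $D_p/K\to\infty$. Multiply each row by its label. There is $c_0=c_0(\rho)>0$ such that, with probability at least $1-K^{-2}$, $O$ contains a set $\mathcal T$ with the following properties.*

*(i) $0<a\cdot x\le CK/D_p$ for every $a\in\mathcal T$.*

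*(ii) $\sum_{a\in\mathcal T}(a\cdot v)^2\le C|v|^2$ for every $v\in\mathbb R^N$.*

*(iii) For every unit vector $v\perp x$, at least $c_0K$ rows of $\mathcal T$ satisfy $a\cdot v\le-c_0/\sqrt K$.*

*Proof of Theorem 1(c).* Let $z=\beta\bar x+\gamma v$ be a consistent unit vector, where $v\perp x$ is a unit vector and $\gamma\ge0$. A row from (iii) gives
$$0<a\cdot z\le\beta\,a\cdot x/|x|-c_0\gamma/\sqrt K.$$
Hence $\beta>0$, and $\gamma\le CK/D_p$ whenever $|x|\ge\sqrt K/2$. If $\Delta$ denotes the diameter of the set of consistent unit vectors, we have shown that
$$\mathbb P(\Delta>CK/D_p\mid S)\le2K^{-2}. \tag{10}$$
Apply this to the rows that arrive by time $M/2$. ∎

If $M>N^3$, then with probability tending to one $\Delta\le CN^{-2}$, while all nonzero entries of $\bar x$ exceed $N^{-7/4}$ in absolute value. Thresholding any consistent unit vector then recovers $S$. It is therefore enough to treat the following two cases, where $t$ is the total observation time and $t/N\to\infty$.

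- The density is $\rho=1$.
- The density is $\rho<1$, $t\le N^3$, and the prior is conditioned on the likely event $|K-\rho N|\le N^{2/3}$.

In both cases $K/D(t,K)=(1+o(1))\varepsilon$ for a deterministic $\varepsilon\to0$. Let $\mathcal F_{t'}$ denote the labelled rows up to time $t'$. Take a hint $\omega$ supported on $S$, with $\eta=T\varepsilon$ for a large constant $T$. The hint reveals $S$.

**Lemma 3.** *For $t'\ge t/2$, we have $I(\bar x;\omega\mid\mathcal F_{t'})\le CN/T^2+o(N)$.*

*Proof.* Given $S$, the length $|x|$ is independent of $(\bar x,\mathcal F_{t'})$. So the information is at most
$$H(S\mid\mathcal F_{t'})+I(\bar x;\omega\mid\mathcal F_{t'},S,|x|).$$
By (10), thresholding a consistent unit vector at $\sqrt{\varepsilon/N}$ recovers $S$ with $o(N)$ expected mistakes. Fano's inequality, applied to each coordinate, makes the first term $o(N)$.

The capacity bound for a Gaussian channel and Jensen's inequality bound the second term by $\mathbb E\,\frac K2\log(1+\Delta^2/\eta^2)$. Since $\log(1/\eta)=O(N)$, (10) bounds this by $CN/T^2+O(1)$. ∎

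*Proof of Theorem 1(d).* The length $|x|$ has bounded variance and bounded density. Hence
$$I(\bar x;\omega)=I(x;\omega)-I(|x|;\omega\mid\bar x)=(N-1)\log(1/\eta)+O(1).$$
Also $H(y\mid O)=I(\bar x;\omega)-I(\bar x;\omega\mid O,y)+\mathcal H$. Proposition 2, Lemma 3 and (4) now give
$$H(y\mid O)=(N-1)\log\frac{D_p}{\sqrt{c_*}\,N}+N\Bigl(\frac{1-V}2-\log(1-V)\Bigr)+O(N/T^2)+o(N).$$
Let $T\to\infty$, so that $V\to0$. The entropy is monotone in the number of rows and is $O(N^2)$ for the full cube. Comparison with the times $(1\pm\zeta)M$ completes the proof. ∎

Lemma 3 says that the hint adds little to the data. We now show that it can be replaced by a hint drawn from the posterior.

**Proposition 4.** *For every small $\zeta>0$ there is a randomized estimator $\tilde x$ such that*
$$\limsup\mathbb P\bigl(|\tilde x-\bar x|>(1+C\zeta)\sqrt{c_*}\,K/D\bigr)\le\zeta.$$

*Proof.* We may pass to subsequences and assume one of the two cases above. Take $t=(1-\zeta)\min\{M,2^{N-1}\log(1/\zeta)\}$ in the first case and $t=(1-\zeta)M$ in the second. Then $D(t,K)\ge(1-\zeta)^2D$, and each pattern is still unseen at time $t$ with probability at least $\zeta$. Constants $C_\zeta$ below depend on $\zeta$ and $\rho$, but not on $T$ or $B$.

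*Step 1: the hint hardly affects predictions.* Let $\phi\in\{\pm1\}^N$ be a fresh row with label $y_\phi$. The chain rule and data processing give
$$\int_{(1-2\zeta)t}^{(1-\zeta)t}I(y_\phi;\omega\mid\mathcal F_{t'},\phi)\,dt'\le I(\bar x;\omega\mid\mathcal F_{(1-2\zeta)t}).$$
By Lemma 3, there is a time $t'$ in this interval at which the integrand is at most $C_\zeta N/(tT^2)$.

Along a subsequence, (3) holds at time $t'$ with $\sqrt{2\pi}\lambda\in[(1-2\zeta)T,T]$. Apply Proposition 1 with accuracy $\min(T^{-2},\zeta V)$. It applies along every sequence of admissible $K$, and hence uniformly in $K$. Put
$$m=(\omega+\eta\hat\xi)/\sqrt K,\qquad\sigma=\eta\sqrt{V'}.$$
By Proposition 1 and (4),
$$|m-x/\sqrt K|=(1+o_P(1))\sigma,\qquad c\varepsilon\le\sigma\le(1+C\zeta)\sqrt{c_*}\,\varepsilon. \tag{11}$$
For a new pattern with $|b|\le B$, the prediction (5) is $q_\phi=F([\phi\cdot m/\sigma]_B)$.

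Draw $(x',\omega')$ from the posterior given $\mathcal F_{t'}$, and compute $m'$ and $q'_\phi$ from $\omega'$ by the same rule. Our estimator is $\tilde x=m'/|m'|$, which does not use the true hint.

By (8) and Pinsker's inequality, $q_\phi$ is within $C_\zeta N/(tT^2)$ of $\mathbb P(y_\phi=1\mid\mathcal F_{t'},\phi)$ in mean square. The same holds for $q'_\phi$, because $(\mathcal F_{t'},\omega')$ has the law of $(\mathcal F_{t'},\omega)$. Hence
$$t\,\mathbb E(q_\phi-q'_\phi)^2\le C_\zeta N/T^2. \tag{12}$$

*Step 2: the two estimates agree on most near ties.* The rows whose patterns first occur between times $(1-\zeta)t$ and $t$ form a $p$-sample with $D_p\ge\zeta^2t$. Take the set $\mathcal T$ of Proposition 3 in this sample, and write $\phi=\sqrt K\,a$ for its rows. Reversing the sign of a row does not change $|q_\phi-q'_\phi|$.

Use (i), (ii), (11) and the identity $b_a=a\cdot x/\eta-a\cdot\xi$. They give a constant $L=C_\zeta$ such that, with probability tending to one, all but $c_0K/3$ rows of $\mathcal T$ satisfy
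$$|b_a|\le L,\qquad|\phi\cdot m|\le L\sigma.$$
We take $B>L+1$.

The rows arriving after $t'$ are independent of the variables used in Step 1. So (12) and Markov's inequality show that at most $c_0K/3$ of them have $|q_\phi-q'_\phi|>T^{-1/2}$, except with probability $C_\zeta/T$.

On the remaining rows of $\mathcal T$, $q'_\phi$ lies in $[F(-L-1),F(L+1)]$ when $T$ is large. Only the unclipped formula $F(\phi\cdot m'/\sigma)$ can produce such a value. Consequently
$$|\phi\cdot(m'-m)|\le C_\zeta\,\sigma T^{-1/2} \tag{13}$$
for all but $2c_0K/3$ rows of $\mathcal T$.

*Step 3: the two estimates have nearly the same direction.* Write $m'-m=\beta\bar x+\gamma v$ with a unit vector $v\perp x$ and $\gamma\ge0$. The distances $|m-\bar x|$, $|m'-\bar x'|$ and $|\bar x-\bar x'|$ tend to zero in probability, the last by (10). Hence $\beta=o_P(1)$.

By (iii), some row satisfies both (13) and $\phi\cdot v\le-c_0$. By (i), that row has $|\phi\cdot\bar x|\le C_\zeta\varepsilon$. It follows that
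$$\gamma\le(C_\zeta T^{-1/2}+o_P(1))\,\varepsilon.$$
The component of $m'$ orthogonal to $x$ has length at most $(1+o_P(1))\sigma+\gamma$, and its component along $\bar x$ is $1+o_P(1)$. Choosing $T$ large and using (11) proves the proposition. ∎

*Proof of Theorem 1(a).* There is a function $\hat\varepsilon$ of the data with $\hat\varepsilon D/K\to1$ in probability. Take $\rho N/M$ if $M\le N^3$, and use the recovered support otherwise. Put $X=|\hat x^{\rm B}-\bar x|^2/\hat\varepsilon^2$.

We may assume that $\tilde x$ is always within $C\hat\varepsilon$ of a consistent unit vector. On the event $\Delta\le C\hat\varepsilon$, which depends only on the data, its squared error is then at most $C\hat\varepsilon^2$. Proposition 4, Markov's inequality and the optimality of $\hat x^{\rm B}$ give
$$\mathbb E[X\mid\Phi,y]\le c_*+C\sqrt\zeta$$
with probability at least $1-\sqrt\zeta-o(1)$. Part (b) gives $\mathbb E(c_*-X)_+\to0$. Since $\zeta$ is arbitrary and $|X-c_*|=X-c_*+2(c_*-X)_+$, we obtain $\mathbb E[\,|X-c_*|\mid\Phi,y]\to0$ in probability. ∎

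## 6. Summary

For Gauss–Bernoulli signals, a binary matrix obeys the error law of [1], with the same constant, for as long as it keeps producing new patterns. The formula $c_*(K/D)^2$ covers the whole range from $M/N\to\infty$ to the full cube. For $\rho=1$ we also obtained the entropy of the measurements, which is the free energy of [1], up to $o(N)$.

The error statements concern typical performance, and we have not proved convergence of the expected error. The density is fixed and the nonzero entries are Gaussian. The iteration (9) is a tool of the proof. Whether the algorithm of [1] itself attains the floor is left open.

## Appendix A. Derivation of Lemma 1

### A.1. Dependent tuples

**Lemma A.** *There is an absolute constant $c_1>0$ such that, for $k\le c_1K$, independent uniform $a_1,\dots,a_k\in Q$ have both of the following properties with probability at least $1-e^{-c_1K}$.*

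*(1) The matrix they form has all its singular values in $[1/2,2]$.*

*(2) The only points of $Q$ within distance $1/K$ of their span are the $\pm a_j$.*

*Proof.* Property (1) is standard [23]. For (2), let $\chi^1,\dots,\chi^K\in\{\pm1\}^k$ be the columns, rescaled by $\sqrt K$. For $z\in\mathbb R^k$ put $Y_z(\chi)=(z\cdot\chi)^2-1$. Under the uniform measure,
$$\|Y_z\|_2^2=(|z|^2-1)^2+2\sum_{i\ne j}z_i^2z_j^2.$$
Bonami's inequality for quadratic polynomials gives $\|Y_z\|_4\le3\|Y_z\|_2$ [26]. By the Paley–Zygmund inequality, the set $\{|Y_z|\ge\|Y_z\|_2/2\}$ has measure at least $1/144$.

These sets are Boolean combinations of four half-spaces, so their VC dimension is $O(k)$. With probability $1-e^{-cK}$, each of them contains at least $K/200$ columns.

Suppose $|\sum_jz_ja_j-a|\le1/K$ for some $a\in Q$. Then $\sum_i(|z\cdot\chi^i|-1)^2\le1/K$. One of those $K/200$ columns thus has $|Y_z|\le C/K$, which gives $\|Y_z\|_2\le C/K$. By the formula above, $z$ is within $C/K$ of a signed coordinate vector. By (1), $a$ is within $C/K$ of some $\pm a_j$, and so equals it. ∎

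Call a tuple in $Q$ *proper* if no two entries are equal or opposite. The Gram determinant of $s$ linearly independent points of $Q$ is at least $K^{-s}$, by integrality. For $k\le10\log K$, $p2^Kw\le K^2$ and standard Gaussian $g$, we claim that
$$p^k\sum_{\substack{(a_1,\dots,a_k)\text{ proper},\\\text{linearly dependent}}}\mathbb P\bigl(|a_j\cdot g|\le w\text{ for all }j\bigr)\le e^{-c_1K/2}. \tag{A.1}$$

To see this, choose a basis of size $s<k$ within the tuple. It violates (2), so there are at most $2^{Ks}e^{-c_1K}$ choices for it. Each other entry has at most $2^s$ choices, because a vector in the span is determined by $s$ suitable coordinates. The probability is at most $w^sK^{s/2}$. The sum is therefore at most $2^{k+k^2}K^{5k/2}e^{-c_1K}$, which proves (A.1).

### A.2. Diagrams

Take $k$ independent rows, either uniform on $Q$ or $\mathcal N(0,I/K)$. Let $I+W$ be their Gram matrix, and write $W^\Gamma=\prod_{vv'\in\Gamma}W_{vv'}$. Call $\Gamma$ a *cactus forest* if it has no loops and every edge lies on exactly one cycle. Two parallel edges count as a cycle. If $\Gamma$ has $n$ components, then for both distributions
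$$\mathbb EW^\Gamma=K^{n-k}\bigl(\mathbf 1\{\Gamma\text{ is a cactus forest}\}+O(1/K)\bigr). \tag{A.2}$$

To prove this, write $W_{vv'}=K^{-1}\sum_i(\chi_{vi}\chi_{v'i}-\delta_{vv'})$ with $\chi_v=\sqrt K\,a_v$, and partition the $|\Gamma|$ edges according to their index $i$. A partition into $m$ classes contributes $O(K^{m-|\Gamma|})$. It contributes zero unless every class has even degrees and is not a single loop.

Such classes are linearly independent in the binary cycle space, whose dimension is $|\Gamma|-k+n$. If $m$ equals this dimension, every cycle is a union of classes, and hence is itself a class. Then $\Gamma$ is a cactus forest, the classes are its cycles, and each has expectation one. This proves (A.2).

Now define
$$\Psi(W)=\int_{[-B,B]^k}\mathbb E\prod_v\varphi_v(b_v,u_v)\,db,\qquad u\sim\mathcal N(0,I+W).$$
In the Gaussian model,
$$\mathbb ET_\Gamma=(\lambda^k+o(1))K^{k-n}\,\mathbb E[W^\Gamma\Psi(W)]. \tag{A.3}$$
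In the binary model, dependent tuples are negligible by (A.1). For independent tuples, the Gaussian density of $(b_1,\dots,b_k)$ gives (A.3) with the extra factor
$$\det(I+W)^{-1/2}\exp\Bigl(-\frac{\eta^2\,b^{\mathsf T}(I+W)^{-1}b}{2(1-\eta^2)}\Bigr)$$
inside the integral defining $\Psi$. This factor is at most $K^{k/2}$. So in both models we may discard the exponentially unlikely event $\|W\|>1/2$.

On $\|W\|\le1/2$ all these functions are smooth. Expand them in $W$ with remainder $O(\|W\|^{2k})$. The remainder contributes $O(K^{-n})$ to (A.3). By (A.2), each monomial $W^{\Gamma'}$ contributes a bounded amount. It survives in the limit only if $\Gamma+\Gamma'$ is a cactus forest with $n$ components.

The exponential factor tends to one together with its derivatives, so it has no effect. The determinant is invariant under changes of sign of the rows. Each of its nonconstant monomials therefore corresponds to a nonempty graph with even degrees. Inside a cactus forest such a graph is a union of cycles, and deleting it increases the number of components. A cactus forest containing both this graph and $\Gamma$ thus has fewer than $n$ components. So the determinant has no effect either.

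Hence $\mathbb ET_\Gamma$ has the same finite limit in both models. Finally, $T_\Gamma T_{\Gamma'}$ equals $T_{\Gamma\sqcup\Gamma'}$ plus finitely many terms $K^{-m}T_{\Gamma''}$ with $m\ge1$, which come from coinciding indices. This proves Lemma 1. ∎

## Appendix B. Derivation of Lemma 2

The variable $G_{\ell'}$ depends on the $Z$'s only through $Z_{\ell'-1}$. Gaussian regression therefore gives $\mathbb E[Z_\ell G_{\ell'}]=0$.

Write $W=uu^{\mathsf T}/|\xi|^2+XX^{\mathsf T}-I$. Here $X$ is a $J\times(K-1)$ matrix of independent $\mathcal N(0,1/K)$ entries, independent of $(b,u,\xi)$. Put $p^i=X^{\mathsf T}g^i$ and $z^i=Xp^i-g^i$. Then $r^i=(u\cdot g^i/|\xi|^2)u+z^i$. It suffices to prove the stated convergence for the $z^i$, with limits $Z_i$.

Assume it for $i<\ell$. Let $\tilde g$ be the component of $g^\ell$ orthogonal to the earlier $g^i$. The Gram–Schmidt coefficients converge, and $|\tilde g|^2/K\to\tilde\tau^2>0$.

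Condition on $(b,u,\xi)$ and on $p^i,Xp^i$ for $i<\ell$. These impose linear constraints on $X$. The block of $X$ orthogonal to those $g^i$ on the left and those $p^i$ on the right remains an unconditioned Gaussian block.

By the orthogonality just proved, the $p^i$ have the same nonsingular limiting Gram matrix as the $g^i$. Also $p^i\cdot X^{\mathsf T}\tilde g=z^i\cdot\tilde g=o_P(K)$. Hence
$$X^{\mathsf T}\tilde g=\tilde p+\sum_{i<\ell}o_P(1)\,p^i,\qquad\tilde p\perp p^1,\dots,p^{\ell-1},\qquad|\tilde p|^2=(1+o_P(1))|\tilde g|^2.$$

Now condition on $\tilde p$ as well. The vector $X\tilde p$ is orthogonal to the earlier $g^i$ and has inner product $|\tilde p|^2$ with $\tilde g$. In the remaining directions it is Gaussian with variance $|\tilde p|^2/K$. So, for a fresh standard Gaussian vector $\nu$,
$$(XX^{\mathsf T}-I)\tilde g=(\tilde\tau+o_P(1))\,\nu+\sum_{i\le\ell}o_P(1)\,g^i+\sum_{i<\ell}o_P(1)\,z^i.$$
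The terms with vanishing coefficients do not affect polynomial averages. Adding back the Gram–Schmidt terms and applying the law of large numbers to $\nu$ gives the claim for $z^\ell$, with the stated covariance. ∎

## Appendix C. Derivation of Proposition 3

Fix a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=1/2$. For a large constant $\Lambda$, put
$$w=\sqrt{2\pi}\,\Lambda K/D_p\to0.$$
Form $\mathcal T$ by keeping each oriented row with probability $\psi(a\cdot x/w)$. Given $x$, each point of $Q$ is then selected independently with probability $p\psi(a\cdot x/w)$. Property (i) holds by construction. In Steps 1–4, $c$ and $C$ do not depend on $\Lambda$.

Write $\tilde a=(a,K^{-1/2})\in\mathbb R^{N+1}$, extend $x$ by a zero coordinate, and set
$$\Sigma=\Lambda^{-1}\sum_{a\in\mathcal T}\tilde a\tilde a^{\mathsf T}-I+xx^{\mathsf T}/K.$$
We first show that, for $k=\lceil2\log K\rceil$,
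$$\mathbb E\operatorname{tr}\Sigma^{2k}\le3(N+1)(C/\sqrt\Lambda)^{2k}. \tag{C.1}$$

**Step 1: the case $w\ge w_0:=e^{-K^{1/4}}$.** Call $x$ *good* if $\max_i|x_i|\le K^{1/4}$, if $\bigl||x|^2-K\bigr|\le K^{3/4}$, and if for every $|t|\le w_0^{-3}$ at least $K/5$ indices satisfy
$$\sin^2(tx_i/\sqrt K)\ge c\min(t^2/K,1).$$
This fails with probability at most $e^{-c\sqrt K}$. For $|t|\le\sqrt K$, use the indices with $1/2\le|x_i|\le1$. For larger $|t|$, each index in $S$ has $\sin^2\ge1/4$ with probability above $0.24$. Hoeffding's inequality and a union bound over a grid of spacing $1/4$ then apply.

Let $x$ be good, $v$ a unit vector and $a$ a uniform row. Fourier inversion gives
$$\mathcal L(\theta):=\frac1w\mathbb E_a\Bigl[\psi\Bigl(\frac{a\cdot x}w\Bigr)e^{\theta\sqrt K\,a\cdot v}\Bigr]=\frac1{2\pi}\int\hat\psi(wt)\prod_i\cosh\Bigl(\theta v_i+\frac{\mathrm i\,tx_i}{\sqrt K}\Bigr)dt.$$

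We use $|\cosh(\alpha+\mathrm i\beta)|^2=\cosh^2\alpha-\sin^2\beta$. For $\theta^2\le K/10$, at most $K/10$ indices have $|\theta v_i|>1$. So for $|t|\le w_0^{-3}$ the product is bounded by $e^{\theta^2/2-c\min(t^2,K)}$. Larger $|t|$ contribute $O(w_0e^{\theta^2/2})$, because $|\hat\psi(s)|\le Cs^{-2}$. For larger $\theta$, use $|\sqrt K\,a\cdot v|\le\sqrt N$. Altogether,
$$\mathcal L(\theta)\le Ce^{C\theta^2}\qquad\text{for all real }\theta. \tag{C.2}$$

Now let $v\perp x$ and fix $\theta,t$. After dividing by $\cosh(\theta v_i)$, the $i$th factor is $\cos\beta_i+\mathrm i\tanh(\theta v_i)\sin\beta_i$, where $\beta_i=tx_i/\sqrt K$. Since $\max_i|\beta_i|\to0$ and $\sum_i\beta_iv_i=0$, the product of these factors tends to $e^{-t^2/2}$. The bounds above justify passing to the limit in the integral. Uniformly in good $x$ and in $v$, we get
$$2\sqrt{2\pi}\,\mathcal L(\theta)=\prod_i\cosh(\theta v_i)+o(1).$$

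By (C.2), the first two derivatives at $\theta=0$ converge as well. In the direction of $x$, the selected rows have $\sqrt K\,a\cdot\bar x=O(w)$. Since $p2^Kw=2\sqrt{2\pi}\,\Lambda K$, it follows that $\|\mathbb E[\Sigma\mid x]\|=o(1)$.

By (C.2) and Bernstein's inequality, each unit vector $\tilde v\in\mathbb R^{N+1}$ satisfies
$$\mathbb P\bigl(|\tilde v^{\mathsf T}(\Sigma-\mathbb E[\Sigma\mid x])\tilde v|>s\mid x\bigr)\le2e^{-c\Lambda K\min(s^2,s)}.$$
A net of size $9^{N+1}$ gives $\mathbb E[\|\Sigma\|^{2k}\mid x]\le(C/\sqrt\Lambda)^{2k}$ for good $x$.

For any $x$, $|\mathcal T|$ is a sum of independent indicators with mean at most $C\Lambda K/w_0$. By Cauchy–Schwarz, the remaining $x$ contribute at most $(K/w_0)^{Ck}e^{-c\sqrt K}$ to the trace moment. This is smaller than every power of $1/K$, so (C.1) holds with $2$ in place of $3$.

**Step 2: the case $w<w_0$.** We compare $(p,w)$ with $(pw/w_0,w_0)$, which has the same $\Lambda$. Expand
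$$\operatorname{tr}\Sigma^{2k}=\sum_{s\le2k}\ \sum_{a_1,\dots,a_s\in\mathcal T\text{ distinct}}P_s(a_1,\dots,a_s,x).$$
The polynomials $P_s$ do not involve $p$ or $w$, and $|P_s|+|\nabla_xP_s|\le K^{Ck}(1+|x|)^{4k}$. Average them over the entries outside $S$. Dependent tuples contribute at most $e^{-cK}$, by (A.1) on $|x|\le K$ and the Gaussian tail bound on $|x|>K$.

For an independent tuple with matrix $A$ and Gram matrix $G$, condition on $Ax=w\beta$. Its contribution is
$$\frac{(pw)^s}{\sqrt{(2\pi)^s\det G}}\int\prod_j\psi(\beta_j)\;e^{-w^2\beta^{\mathsf T}G^{-1}\beta/2}\;\mathbb EP_s\bigl(a_1,\dots,a_s,x^\perp+wA^{\mathsf T}G^{-1}\beta\bigr)\,d\beta,$$
where $x^\perp$ is standard Gaussian on the kernel of $A$.

Both $1/\det G$ and $\|G^{-1}\|$ are at most $K^{Ck}$, and $p2^Kw=O(\Lambda K)$. So setting $w=0$ inside the integrals changes the sum over all tuples by at most $K^{Ck}w_0$. What remains depends only on the product $pw$. The two trace moments therefore differ by less than every power of $1/K$. This proves (C.1).

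By Markov's inequality, $\|\Sigma\|\le C/\sqrt\Lambda$ with probability $1-O(K^{-3})$. For large $\Lambda$, this gives (ii) and $|\mathcal T|\le2\Lambda K$. It also gives, for every unit $v\perp x$,
$$\sum_{a\in\mathcal T}(a\cdot v)^2\ge\Lambda/2,\qquad\Bigl|\sum_{a\in\mathcal T}a\cdot v\Bigr|\le C\sqrt{\Lambda K}. \tag{C.3}$$

**Step 3: small subsets have bounded norm.** Let $k_0=\lfloor K/\sqrt\Lambda\rfloor$, and first restrict the rows to $S$. Suppose some subset of $\mathcal T$ of size at most $k_0$ violates property (1) of Lemma A. Take a minimal such subset and remove one row.

If the removed row is within $1/K$ of the span of the others, then the others satisfy (1) and violate (2). Otherwise, the whole subset has Gram determinant at least $K^{-2}$ times that of the others. In either case, $\mathcal T$ contains $s\le k_0$ rows that violate Lemma A and have Gram determinant at least $4^{-s}K^{-2}$.

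A given set of $s$ rows with Gram matrix $G$ lies in $\mathcal T$ with probability at most $(pw)^s(\det G)^{-1/2}$. For large $\Lambda$, the expected number of such sets is therefore at most
$$\sum_{s\le k_0}K\frac{(11\Lambda K)^s}{s!}e^{-c_1K}\le K^2(C\Lambda^{3/2})^{K/\sqrt\Lambda}e^{-c_1K}\le e^{-c_1K/2}.$$

The entries outside $S$ are independent of the selection. For any fixed $k_0$ rows they form a block of norm at most $C$, except with probability $e^{-K}$. When $|\mathcal T|\le2\Lambda K$, there are at most $(C\Lambda^{3/2})^{K/\sqrt\Lambda}$ such blocks. Thus, outside a further event of probability $e^{-cK}$, any $k_0$ rows of $\mathcal T$ form a matrix of norm at most $C$.

**Step 4: proof of (iii).** Fix a unit vector $v\perp x$ and discard the $k_0$ rows with the largest $|a\cdot v|$. By Step 3, the discarded rows have $\sum(a\cdot v)^2\le C$ and $\sum|a\cdot v|\le C\sqrt K$. Each remaining row has $|a\cdot v|\le C\Lambda^{1/4}/\sqrt K$. By (C.3), the remaining rows satisfy
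$$\sum|a\cdot v|\ge c\Lambda^{3/4}\sqrt K,\qquad\Bigl|\sum a\cdot v\Bigr|\le C\Lambda^{1/2}\sqrt K.$$

For large $\Lambda$, the negative terms therefore have total size at least $\sqrt K$. Terms smaller than $1/(4\Lambda\sqrt K)$ contribute at most $\sqrt K/2$. Hence at least $c\Lambda^{-1/4}K$ rows satisfy $a\cdot v\le-1/(4\Lambda\sqrt K)$. Fixing $\Lambda$ in terms of $\rho$ completes the proof. ∎
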